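# Robust Control Barrier Functions Can Require Arbitrarily Many Virtual References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dynamic safety margins are robust control barrier functions (RCBFs) for a plant augmented with virtual references. This paper asks what such an augmentation can certify and how many references it needs. For locally Lipschitz control-affine plants with compact constraints and compact convex input and disturbance sets, we prove a converse theorem. If a continuous nonanticipative strategy reaches a strictly robustly invariant terminal set at a fixed horizon with clearance $\gamma$, then a smooth RCBF with $O(1/\gamma)$ references exists. This rate is optimal. For one stable linear plant with 12 measured states, there are nonconvex constraints that meet the hypothesis and force order $\Omega(1/\gamma)$ on every safe locally Lipschitz dynamic feedback, and on every augmented RCBF satisfying the usual constraint qualification. Without a terminal set, no finite order need suffice. We give a stable linear plant with 15 states and compact nonconvex constraints that a continuous strategy keeps safe forever with positive clearance, but that admits no such feedback or RCBF.

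## I. Introduction

Freire, Jafarpour and Nicotra [1] construct RCBFs by appending to the state $x$ a virtual reference $v$ with free dynamics $\dot v=w$. They show that every robust dynamic safety margin (RDSM) is an RCBF on the augmented space, extending the nominal result in [2]. This raises three questions. Which states can augmented RCBFs certify? Do RDSMs certify all of them? How many references are needed?

Since the whole state is measured, one might expect the number of references to be bounded in terms of the plant dimension. We show that it is not. A continuous controller may need as many states as it takes to record the disturbance history at the resolution of the safety clearance.

### A. Related Literature

Converse barrier theorems are available for systems without inputs [3], [4], and for prescribed sets that a feedback already renders invariant [5]. They do not address the dimension of an augmentation. Hamilton–Jacobi methods [6] describe safety through nonanticipative strategies [7], with certificates that are generally nonsmooth. Discontinuous positional strategies are known to suffice for such games [8]. The memory studied here is therefore a price of continuity.

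Topological obstructions to continuous safe feedback and to CBFs appear in [9], [10]. They are Brockett-type conditions, applied to a given set with nonzero Euler characteristic. Belabbas and Ko [11] study dynamic feedback on fiber bundles and show that it cannot globally stabilize a point of a noncontractible manifold. These results do not quantify controller order. In $\ell_1$-optimal control, linear state-feedback controllers can need arbitrarily high order [12], but static nonlinear feedback removes that need [13]. Our lower bounds apply to nonlinear controllers.

Our building block, the impossibility of choosing a perpendicular direction continuously, is familiar from inverse kinematics [14], [15]. Our torus argument is related to Gottlieb's splitting theorem [16]. The converse theorem borrows control with a guide [8] and regularized disturbance reconstruction [17]. To our knowledge, the order bounds and the infinite-order example are new.

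### B. Contributions

Under the standing assumptions of Section II, we prove the following.

- Given a terminal set and a fixed horizon, every continuous strategy that wins with clearance $\gamma$ yields a smooth RCBF with $O(1/\gamma)$ references (Theorem 1). When the terminal set is absorbing, this characterizes the states certified by strict augmented RCBFs (Corollary 1).
- The rate $1/\gamma$ is optimal for a fixed linear plant with state matrix $-I$ and nonconvex constraints. In these examples, no RDSM with a locally Lipschitz prestabilizing controller certifies the initial state, although a smooth augmented RCBF does (Theorem 2).
- On an infinite horizon without a terminal set, a continuous strategy can succeed where every finite-order locally Lipschitz feedback fails (Theorem 3).

Section II gives definitions and Section III proves the converse theorem. Section IV turns topological tasks into state constraints, and Section V uses them to prove the lower bounds. Section VI concludes.

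*Notation:* $\mathbb B$ is the closed Euclidean unit ball and $\mathbb T^N$ is the $N$-torus. We write $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$.

## II. Preliminaries

Consider
$$\dot x=F(x,u,d)=f(x)+g(x)u+p(x)d,\qquad x\in\mathbb R^n, \tag{1}$$
with $f,g,p$ locally Lipschitz. Inputs and disturbances are measurable signals with values in compact convex sets $\mathcal U$ and $\mathcal W\ni0$. The constraint set $\mathcal X$ is compact. The augmented system adds $\dot v=w$, with $v,w\in\mathbb R^\ell$.

### A. Barrier Functions, Feedbacks and Strategies

**Definition 1.** Let $\Delta$ be a $C^1$ function of $(x,v)$ with finitely many channels $\Delta_i$. Suppose $\tilde{\mathcal C}=\{\Delta\ge0\}$ is a compact subset of $\mathcal X\times\mathbb R^\ell$. We call $\Delta$ an *augmented RCBF of order $\ell$* if the following hold.

1. For some class-$\mathcal K$ function $\alpha$, each point of $\tilde{\mathcal C}$ admits $(u,w)\in\mathcal U\times\mathbb R^\ell$ with
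$$D\Delta_i\,\big(F(x,u,d),w\big)+\alpha(\Delta_i)\ge0\quad\text{for all } i \text{ and } d\in\mathcal W. \tag{2}$$
2. At each point of $\tilde{\mathcal C}$, some direction has positive derivative in all active channels, meaning those with $\Delta_i=0$.

It is *strict* if (2) can be met strictly in the active channels. It *certifies* $x_0$ if $(x_0,v_0)\in\tilde{\mathcal C}$ for some $v_0$.

Condition 2 is the Mangasarian–Fromovitz constraint qualification (MFCQ), which [1] also needs to deduce invariance. Without it, $-|x-x_0|^2$ would certify any admissible $x_0$. We take it as part of the definition of an RDSM as well. An RDSM is then an augmented RCBF for which $(u,w)=(\pi(x,v),0)$ satisfies (2), where $\pi$ is the prestabilizing controller.

**Definition 2.** A *feedback of order $\ell$* is a controller $u=\kappa(x,v)\in\mathcal U$, $\dot v=\varphi(x,v)$, $v(0)=v_0\in\mathbb R^\ell$, with $\kappa,\varphi$ locally Lipschitz. It *keeps $x_0$ in $\mathcal S$* if, for every disturbance, the solution from $(x_0,v_0)$ exists for all $t\ge0$ and satisfies $x(t)\in\mathcal S$.

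**Definition 3.** A *strategy* is a map $\Sigma$ from disturbance signals to input signals such that $\Sigma[d]$ on $[0,t]$ depends only on $d$ on $[0,t]$. It is *continuous* if $d_i\to d$ in $L^1$ on bounded intervals implies $\int_0^t\Sigma[d_i]\to\int_0^t\Sigma[d]$ for every $t$.

**Lemma 1.** *Let an augmented RCBF $\Delta$ of order $\ell$ certify $x_0$.*

1. *If $\Delta$ is strict, a feedback of order $\ell$ keeps $(x,v)$ in $\tilde{\mathcal C}$.*
2. *If $f(x)=-x$ and $g,p$ are constant, then for every $\eta>0$ a feedback of order $\ell+n$ keeps $x_0$ in $\mathcal X+\eta\mathbb B$.*
3. *If $\Delta$ is an RDSM with $\pi$ locally Lipschitz, a feedback of order zero keeps $x_0$ in $\mathcal X$.*

*Proof.* At a point of $\tilde{\mathcal C}$, take $(u,w)$ from (2) and an MFCQ direction $(e,w')$ scaled so that $|e|\le\eta$. Then $D\Delta_i\,(F+e,w+w')>0$ for all $d$ and all active $i$. This persists on a neighborhood in which the other channels stay positive.

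A partition of unity gives smooth maps $\kappa\in\mathcal U$, $\varphi$ and $e\in\eta\mathbb B$ such that every active channel strictly increases along
$$\dot x=F(x,\kappa,d)+e,\qquad \dot v=\varphi. \tag{3}$$
Hence $\tilde{\mathcal C}$ is forward invariant for (3). If $\Delta$ is strict we may take $e=0$, which proves statement 1.

For statement 2, add the controller state $\dot x'=-x'+e$, $x'(0)=0$, and evaluate $\kappa,\varphi,e$ at $(x+x',v)$. Then $(x+x',v)$ solves (3), and $|x'|\le\eta$.

For statement 3, the MFCQ and Nagumo's theorem make $\tilde{\mathcal C}$ invariant under $(\pi,0)$. This holds for piecewise constant disturbances and, by approximation, for measurable ones. Use $\pi(\cdot,v_0)$, projected onto $\mathcal U$. ∎

### B. Topological Tools

We use three standard facts; see [18], [19].

- **(F1)** Let $\mu,\zeta$ be continuous maps from a disk to $S^2$ with $\zeta\perp\mu$. Suppose $\mu$ is constant on the boundary, so that it defines a map $S^2\to S^2$. Then, on the boundary, $\zeta$ winds $\pm2\deg\mu$ times around the circle orthogonal to $\mu$. This is the Euler number of $\mu^*TS^2$.
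- **(F2)** The degree of a map $\mathbb T^N\to\mathbb T^N$ is the determinant of its matrix of winding numbers.
- **(F3)** If $V\subset\mathbb R^D$ is open and $1\le D\le N$, then $H_N(V)=0$.

## III. Continuous Strategies Yield Augmented RCBFs

**Assumption 1 (Terminal set).** There are a $C^1$ function $h_F$ and a continuous map $\pi_F:\mathbb R^n\to\mathcal U$ with the following properties. The set $\mathcal C_F=\{h_F\ge0\}$ is a compact subset of $\operatorname{int}\mathcal X$. Moreover, $Dh_F(x)F(x,\pi_F(x),d)>0$ whenever $h_F(x)=0$ and $d\in\mathcal W$.

A strategy *wins from $x_0$ with clearance $\gamma$ and horizon $T$* if, for every disturbance,
$$x(t)+\gamma\mathbb B\subset\mathcal X\quad(0\le t\le T),\qquad x(T)+\gamma\mathbb B\subset\mathcal C_F .$$

The next lemma is a version of the converse barrier theorems in [3], [4].

**Lemma 2.** *Let $\Phi:\mathbb R^D\times\mathcal W\to\mathbb R^D$ be continuous and let $\varepsilon>0$. Let $\mathcal R$ be the closure of the set reached by $\dot\xi\in\Phi(\xi,\mathcal W)+\varepsilon\mathbb B$ from $\xi_0+\varepsilon\mathbb B$. Suppose $\mathcal R$ is compact and lies in an open set $\mathcal O$. Then there is a smooth $H:\mathbb R^D\to[0,1]$, compactly supported in $\mathcal O$ and equal to 1 near $\xi_0$, such that*
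$$DH(\xi)\Phi(\xi,d)\ge\tfrac\varepsilon2|DH(\xi)|\quad\text{for all }\xi\text{ and }d\in\mathcal W.$$

*Proof.* Choose $\rho\in(0,\varepsilon)$ with $\mathcal R+\rho\mathbb B\subset\mathcal O$, and so small that $|\Phi(\xi,d)-\Phi(\xi',d)|\le\varepsilon/2$ whenever $\xi\in\mathcal R+\rho\mathbb B$ and $|\xi-\xi'|\le3\rho$. Let $H$ be the convolution of the indicator of $\mathcal R$ with a nonnegative mollifier supported in $\rho\mathbb B$.

Fix $\xi\in\mathcal R+\rho\mathbb B$ and $a\in\Phi(\xi,d)+\frac\varepsilon2\mathbb B$. Segments with velocity $a$ solve the inclusion while they remain in $\xi+3\rho\mathbb B$. For small $t>0$, translation by $ta$ therefore maps $\mathcal R\cap(\xi+\rho\mathbb B)$ into $\mathcal R$. Hence $H(\xi+ta)\ge H(\xi)$ and $DH(\xi)a\ge0$. Minimizing over $a$ gives the claim. Outside $\mathcal R+\rho\mathbb B$, we have $DH=0$. ∎

**Theorem 1 (Converse theorem).** *Let Assumption 1 hold, let $\mathcal X\subset R_0\mathbb B$, and let $\gamma\in(0,1]$. Suppose that from each point of a compact set $\mathcal X_0$ some continuous strategy wins with clearance $\gamma$ and horizon $T>0$. Then a single smooth, scalar, strict augmented RCBF certifies all of $\mathcal X_0$. It satisfies $\tilde{\mathcal C}\subset\operatorname{int}\mathcal X\times\mathbb R^\ell$ and*
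$$\ell\le C/\gamma,$$
*where $C$ depends only on the plant, $T$ and $R_0$.*

In particular, the order does not depend on the modulus of continuity of the strategies.

*Proof.* Fix $x_0\in\mathcal X_0$ and its strategy $\Sigma$. Let $\delta=T/J$ for an integer $J\ge\max\{3,T\}$. Constants in $O(\cdot)$ depend only on the plant, $T$ and $R_0$.

*Step 1: Recording the disturbance.* For $1\le j\le J-2$, let
$$\beta_j(t)=\cos^2\frac{\pi(t-j\delta)}{2\delta}\quad\text{if }|t-j\delta|\le\delta,$$
and $\beta_j(t)=0$ otherwise. These functions are $C^1$ and have integral $\delta$. Consecutive ones sum to 1 on their overlap.

The reference $v$ consists of a clock $\tau$ and records $\bar x_j,\bar p_j\in\mathbb R^n$. All start at zero and obey
$$\begin{aligned}
\dot\tau&=\min\{1,\,T+1-\tau\},\\
\delta\,\dot{\bar x}_j&=\beta_j(\tau)x-(\tau-T)_+\bar x_j,\\
\delta\,\dot{\bar p}_j&=-\beta_j'(\tau)x-\beta_j(\tau)\big(f(x)+g(x)u\big)-(\tau-T)_+\bar p_j .
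\end{aligned}$$
Thus $\ell=1+2n(J-2)$, and $\tau=t$ on $[0,T]$. For $(j+1)\delta\le t\le T$, the $j$th record is complete, and integration by parts gives
$$\bar x_j=\frac1\delta\int\beta_j\,x,\qquad \bar p_j=\frac1\delta\int\beta_j\,p(x)d .$$

Define the continuous function
$$\hat d_j(v)=\operatorname*{argmin}_{d'\in\mathcal W}\ |p(\bar x_j)d'-\bar p_j|^2+\delta^2|d'|^2 .$$
Suppose $x$ has remained in $\mathcal X$ and the record is complete. Comparison with $d'=\delta^{-1}\int\beta_jd\in\mathcal W$ shows that
$$p(\bar x_j)\hat d_j(v)=\bar p_j+O(\delta). \tag{4}$$

*Step 2: Replaying it.* Let $\hat d^v$ be the signal equal to $\hat d_j(v)$ on $[(j+1)\delta,(j+2)\delta)$ and zero elsewhere. Let $\hat u^v=\Sigma[\hat d^v]$, extended to negative times by a constant in $\mathcal U$. Apply
$$u=(1-\chi)\,\frac1\delta\int_{\tau-\delta}^{\tau}\hat u^v(s)\,ds+\chi\,\pi_F(x),\qquad \chi=\operatorname{sat}\!\Big(\frac{\tau-T+2\delta}{\delta}\Big).$$
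This input lies in $\mathcal U$. It is continuous in $(x,v)$, because $\Sigma$ is continuous and the primitives of inputs are uniformly Lipschitz. The closed loop therefore has the form $\dot\xi=\Phi(\xi,d)$, with $\xi=(x,v)$ and $\Phi$ continuous and affine in $d$.

*Step 3: Error bound.* Consider any solution from $(x_0,0)$ that remains in $\mathcal X$ up to a time $t_1\le T$. Put $\hat d=\hat d^{v(t_1)}$ and $\hat u=\Sigma[\hat d]$. Let $\hat x$ solve (1) from $x_0$ under $(\hat u,\hat d)$, so that $\hat x$ has clearance $\gamma$.

On $[0,t]$, the signal $\hat d^{v(t)}$ uses only completed records, so it agrees with $\hat d$. Nonanticipation shows that the average used at time $t\le t_1$ is the moving average of $\hat u$. Hence $\int_0^t(u-\hat u)=O(\delta)$. Since $g(x(\cdot))$ is Lipschitz, integration by parts gives
$$\int_0^tg(x)(u-\hat u)=O(\delta).$$

For each $j$ with $(j+2)\delta\le t$, equation (4) gives
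$$\int_{(j+1)\delta}^{(j+2)\delta}p(x)\hat d=\int\beta_j\,p(x)d+O(\delta^2).$$
Outside a subset of $[0,t]$ of length $O(\delta)$, these intervals cover $[0,t]$ and these $\beta_j$ sum to 1. Summing over $j$ gives $\int_0^tp(x)(d-\hat d)=O(\delta)$. Consequently,
$$x(t)-\hat x(t)=\int_0^t\big[F(x,\hat u,\hat d)-F(\hat x,\hat u,\hat d)\big]+O(\delta).$$
Gronwall's inequality yields $|x-\hat x|\le C_1\delta$ on $[0,t_1]$.

Take $J=\lceil\max\{3,T,2C_1T/\gamma\}\rceil$, so that $\ell\le C/\gamma$. Then no solution can reach $\partial\mathcal X$ on $[0,T]$. All solutions exist there, are uniformly bounded, and meet both winning conditions with clearance $\gamma/2$.

*Step 4: Smoothing.* Perturb the initial condition and $\Phi$ by $\varepsilon\mathbb B$. The sets $\Phi(\xi,\mathcal W)$ are compact and convex, so solution sets are upper semicontinuous [20, §8]. For small $\varepsilon$, every perturbed solution is within $\min\{\gamma/4,\delta\}$ of an unperturbed one on $[0,T]$.

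Thus $x(T)\in\mathcal C_F$ and $|\tau(T)-T|\le\delta$. From then on $\tau\ge T-\delta$, so $u=\pi_F(x)$. For small $\varepsilon$, Assumption 1 keeps $x$ in $\mathcal C_F$. The clock enters $[T+\frac12,T+2]$ within a uniform time and stays there, so the records remain uniformly bounded. Lemma 2 applies with $\mathcal O=\operatorname{int}\mathcal X\times\mathbb R^\ell$. It gives a function $H$ equal to 1 near $(x_0,0)$.

Finitely many of these neighborhoods cover $\mathcal X_0\times\{0\}$. The augmented system is invariant under translations of $v$, so we may translate the corresponding functions $H_i$ until their supports are disjoint. By Sard's theorem, their sum has a regular value $c\in(0,1)$. Then $\Delta=\sum_iH_i-c$ satisfies (2) for every $\alpha$, and does so strictly where $\Delta=0$. ∎

**Corollary 1.** *Let Assumption 1 hold. Suppose that $\mathcal C_F$ is absorbing, in the sense that every trajectory of (1) that stays in $\mathcal X$ on $[0,T]$ ends in $\operatorname{int}\mathcal C_F$. Then the following are equivalent.*

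1. *A strict augmented RCBF with $\tilde{\mathcal C}\subset\operatorname{int}\mathcal X\times\mathbb R^\ell$ certifies $x_0$, for some $\ell$.*
2. *A continuous strategy wins from $x_0$ with horizon $T$ and positive clearance.*

*Proof.* Theorem 1 gives 2 ⇒ 1. Conversely, the feedback of Lemma 1.1 defines a strategy, which is continuous by Gronwall's inequality. It keeps $x$ in a compact subset of $\operatorname{int}\mathcal X$. The endpoints of trajectories staying in $\mathcal X$ form a compact subset of $\operatorname{int}\mathcal C_F$, which gives the terminal clearance. ∎

## IV. Pointing Tasks as State Constraints

From now on the plant is
$$\dot y=-y+d,\qquad \dot z=-z+u,\qquad |d|\le1,\quad|u|\le1, \tag{5}$$
with $x=(y,z)$, $y=(q,b)\in\mathbb R^k\times\mathbb C$ and $z\in\mathbb R^6$. It is input-to-state stable and contractive. The initial state is $x_0=(q_0,0,0)$ with $|q_0|\le20$. Every trajectory then satisfies $|x|\le20$ and $|\dot y|\le21$.

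**Definition 4.** A *pointing task* consists of a closed set $\mathcal B\subset\mathbb R^k$ containing $q_0$, a scale $r\in(0,\frac18]$, and a $(1/r)$-Lipschitz map $m:\mathbb R^k\to\mathbb B\subset\mathbb R^3$ with $m(q_0)=0$.

Let $\mathcal O$ be the open $4r$-neighborhood of $\mathcal B$. The task is *liftable* if there are

- a covering map $\mathrm{pr}:\tilde{\mathcal O}\to\mathcal O$,
- a partition of $\{m\circ\mathrm{pr}\ne0\}$ into open sets $G_j$, and
- smooth maps $\nu_j:\tilde{\mathcal O}\to S^2$ with $\nu_j=(m/|m|)\circ\mathrm{pr}$ on $G_j$.

Informally, while the disturbance keeps $q$ in $\mathcal B$, the controller must display a vector orthogonal to $m(q)$ and of the same length. If $q$ strays from $\mathcal B$, the controller is released from this duty.

### A. The Constraint

Write $z=\frac r{400}(\lambda,c,\zeta)$ with $(\lambda,c,\zeta)\in\mathbb R\times\mathbb C\times\mathbb R^3$. Set $K=1200$, $\vartheta=\arg(b+r)$, $a=\operatorname{dist}(q,\mathcal B)/r$, and
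$$A=\operatorname{sat}(\lambda)\operatorname{sat}(3-\lambda)\operatorname{sat}(1-a)\operatorname{sat}\!\big(2|b+r|/r-1\big).$$
Define the defect
$$E(x)=\max\Big\{\big|c-Ae^{\mathrm iK(\lambda+\vartheta)}\big|,\ \ \big||\zeta|-\operatorname{sat}(4-\lambda)|m(q)|\big|,\ \ |\zeta^\top m(q)|\Big\}.$$
The last two terms express the pointing duty, which vanishes for $\lambda\ge4$. The first term acts as a screw. By turning $b$, the disturbance can prevent $\lambda$ from rising while $q\in\mathcal B$.

We have $|b+r|>r/2$ wherever $A>0$, and $|\zeta|<2$ wherever $E<1$. Hence $\min\{E,1\}$ is $(L/r)$-Lipschitz for an absolute constant $L\ge1$. Let
$$\mathcal X_E=\{x:\ |x|\le21,\ E(x)\le\tfrac18\}.$$
For $\gamma\le r/(16L)$ it follows that
$$\{|x|\le20,\ E=0\}+\gamma\mathbb B\subset\mathcal X_E,\qquad \mathcal X_E+2\gamma\mathbb B\subset\{E\le\tfrac14\}. \tag{6}$$

### B. A Safe Continuous Strategy

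**Lemma 3.** *If the task is liftable, a continuous strategy achieves $E(x(t))=0$ for all $t\ge0$ and all disturbances.*

*Proof.* We prescribe $z(t)$ causally and apply $u=\dot z+z$. Let $\lambda(0)=0$ and
$$\dot\lambda=-\min\{1,KA\}\,\dot\vartheta+\frac{84}r\operatorname{sat}(a-1)\operatorname{sat}(5-\lambda), \tag{7}$$
where the first term is zero if $A=0$. The right side is affine in $\dot b$, with coefficients that are Lipschitz in $(\lambda,y)$. Its two terms are never nonzero together, and $|\dot\vartheta|\le42/r$ where $A>0$. Thus $\lambda\in[0,5]$ and $|\dot\lambda|\le84/r$.

Let $t_*\le\infty$ be the first time at which $a=3$. If $t_*$ is finite, then $a\ge2$ during the preceding $r/21$ time units. By (7), $\lambda(t_*)\ge4$. Since $\lambda$ cannot decrease above 3, we have $\lambda\ge4$ from then on.

Up to $t_*$, lift $q$ to a path $\tilde q$ in $\tilde{\mathcal O}$ from a fixed initial point. For every $j$, transport a fixed initial unit vector $e_j\perp\nu_j$ along $\nu_j(\tilde q(t))$ by
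$$\dot e_j=-(e_j^\top\dot\nu_j)\nu_j .$$
This preserves length and orthogonality. Put $\omega=|m(q)|e_j$ when $\tilde q\in G_j$, and $\omega=0$ when $m(q)=0$.

On an interval where $m(q)\ne0$, the index $j$ is constant and $m=|m|\nu_j$. Therefore
$$|\dot\omega|^2\le\Big(\frac{d|m|}{dt}\Big)^2+|m|^2|\dot\nu_j|^2=|\dot m|^2 .$$
Since $|\omega|=|m|$, the function $\omega$ is $(21/r)$-Lipschitz. Set
$$c=Ae^{\mathrm iK(\lambda+\vartheta)},\qquad\zeta=\operatorname{sat}(4-\lambda)\,\omega,$$
with $\zeta=0$ after $t_*$. Then $z(0)=0$ and $E=0$.

We next check the input bound. We have $|\dot A|\le147/r$ and $|\dot\zeta|\le105/r$. Where $A>0$, equation (7) gives
$$KA\,|\dot\lambda+\dot\vartheta|=KA(1-KA)_+|\dot\vartheta|\le 11/r .$$
Thus $|\dot c|\le158/r$ and $|\dot z|\le347/400$. Also $|z|\le7r/400$, so $|u|<1$.

Finally, let $d_i\to d$ in $L^1$. On bounded intervals, $y_i\to y$ in $W^{1,1}$ and $\lambda_i\to\lambda$ uniformly. For $t<t_*$, the lifts converge, as does each transported vector. Hence $\omega_i(t)\to\omega(t)$, either because the relevant $G_j$ is open or because $m(q(t))=0$. For $t\ge t_*$, we have $\operatorname{sat}(4-\lambda_i(t))\to0$. Thus $z_i\to z$ pointwise and boundedly, and $\int_0^tu=z(t)+\int_0^tz$ converges. ∎

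### C. A Lower Bound on Feedback Order

**Definition 5.** An *$N$-test* consists of times $t_1,\dots,t_N\ge t_0$ and paths $q_j(\cdot;\theta,s):[0,t_j]\to\mathcal B$ from $q_0$, for $1\le j\le N$ and $(\theta,s)\in\mathbb T^N\times[0,1]$. The paths are jointly continuous in $(t,\theta,s)$ and Lipschitz in $t$, and they satisfy $|\dot q_j+q_j|\le\frac12$. In addition:

- **(T1)** The path $q_j(t;\theta,1)$ is independent of $j$ for $t\le t_0$ and independent of $\theta$ for $t\ge t_0$.
- **(T2)** The path $q_j(\cdot;\theta,0)$ is independent of $\theta_j,\dots,\theta_N$.
- **(T3)** The vector $\mu_j(\theta,s)=m(q_j(t_j;\theta,s))$ has unit length. For $i\ge j$, with the other angles fixed, the map $(\theta_i,s)\mapsto\mu_j$ has nonzero degree if $i=j$ and degree zero if $i>j$.

The map in (T3) is constant at $s=0$ and at $s=1$, so it defines a map $S^2\to S^2$. The *test disturbances* are those that generate $q=q_j$ and
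$$b(t)=r\big(e^{\mathrm it/(2r)}-1\big).$$
They are admissible because $|\dot b+b|\le\frac34$.

**Lemma 4.** *Suppose that, for all disturbances of an $N$-test, a feedback of order $\ell$ has solutions on $[0,t_j]$ that satisfy $E\le\frac14$. Then $\ell\ge N-5$.*

*Proof.* We first show that $\lambda<2$ throughout. Otherwise $\lambda$ passes from 1 to 2, within $[1,2]$, during an interval of some length $h$. There $A=1$ and $\dot\vartheta=1/(2r)$.

On this interval $|c-e^{\mathrm iK(\lambda+\vartheta)}|\le\frac14$. Hence $|c|\ge\frac34$, and a continuous argument of $c$ stays within $\pi/2$ of $K(\lambda+\vartheta)$. By (5), that argument has speed at most $400/(r|c|)\le1600/(3r)$. Therefore
$$1200\Big(1+\frac h{2r}\Big)\le\pi+\frac{1600\,h}{3r},$$
which is impossible.

At time $t_j$ we thus have $|\zeta|\ge\frac34$ and $|\zeta^\top\mu_j|\le\frac14$. Project $\zeta$ onto $\mu_j^\perp$ and normalize it to obtain $\zeta_j(\theta,s)$. This vector is continuous in $(\theta,s)$, because $(z,v)$ solves a locally Lipschitz equation driven by $y(t)$.

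By (T1), $\zeta_j(\theta,1)$ lies on a fixed circle. We obtain a map
$$G:\mathbb T^N\to\mathbb T^N,\qquad G(\theta)=\big(\zeta_1(\theta,1),\dots,\zeta_N(\theta,1)\big).$$
For $i\ge j$, condition (T2) makes $(\theta_i,s)\mapsto\zeta_j$ a map on a disk with boundary $s=1$. By (F1) and (T3), the winding matrix of $G$ is triangular with nonzero diagonal. Hence $\deg G\ne0$ by (F2).

Let $\xi(\theta)\in\mathbb R^{\ell+6}$ be the value of $(z,v)$ at time $t_0$ when $s=1$. By (T1), this value is the same for all $j$, and the later evolution of $y$ is independent of $\theta$. Uniqueness of solutions gives $G=\Gamma\circ\xi$ for a map $\Gamma$ on $\xi(\mathbb T^N)$. This map is continuous because $\mathbb T^N$ is compact.

Extend the $N$ circle-valued components of $\Gamma$ by Tietze's theorem and normalize them. This extends $\Gamma$ to an open set $V\subset\mathbb R^{\ell+6}$. Since $G$ factors through $V$ and has nonzero degree, $H_N(V)\ne0$. By (F3), $\ell+6>N$. ∎

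## V. How Many References Are Needed

### A. Finite Horizon

**Theorem 2 (The rate $1/\gamma$ is optimal).** *Consider (5) with $n=12$ and $x_0=(20,0,\dots,0)$. There are constants $c_0,C_0,\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, some compact set $\mathcal X\subset21\mathbb B$ satisfies Assumption 1 and has the following properties.*

1. *A continuous strategy wins from $x_0$ with clearance $\gamma$ and horizon 4. A smooth strict augmented RCBF of order at most $C_0/\gamma$ certifies $x_0$.*
2. *Every feedback that keeps $x_0$ in $\mathcal X+2\gamma\mathbb B$ has order at least $c_0/\gamma$. So does every augmented RCBF that certifies $x_0$.*
3. *No RDSM with a locally Lipschitz prestabilizing controller certifies $x_0$, whatever the dimension of its reference.*

*Proof.* Let $N=\lfloor1/(1600L\gamma)\rfloor$, $r=1/(100N)$ and $R=5r$. Then $\gamma\le r/(16L)$. Take $k=4$ and write $q=(q^0,\bar q)\in\mathbb R\times\mathbb R^3$. For $1\le j\le N$, put $o_j=((2j-1)R,0,0)$ and $\sigma_j=5+(2j-1)R$. Define
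$$\mathcal B=\{q:\ q^0\ge5,\ |\bar q-o_j|\ge R\text{ for all }j\},$$
$$m(q)=\sum_{j=1}^N\operatorname{sat}\!\Big(1-\frac{|q^0-\sigma_j|}R\Big)\frac{\bar q-o_j}{\max\{|\bar q-o_j|,R\}} .$$
At most one summand is nonzero at any point, and $m$ is $(2/R)$-Lipschitz. On $\mathcal O$ we have $|\bar q-o_j|>r$. The task is therefore liftable, with the trivial covering and $\nu_j=(\bar q-o_j)/|\bar q-o_j|$.

Set $\mathcal X=\mathcal X_E\cup3\mathbb B$. Assumption 1 holds with $h_F=4-|x|^2$ and $\pi_F=0$. Every trajectory from $x_0$ satisfies $|x(4)|\le20e^{-4}+\sqrt2<1.8$. Lemma 3, (6) and Theorem 1 now prove statement 1.

The spheres of radius $R$ about the points $o_j$ form a chain, with consecutive spheres touching at their poles. Let $C_\theta:[0,1]\to\mathbb R^3$ start at the origin and cross them in order at constant speed, using the meridian of longitude $\theta_j$ on sphere $j$. Then $|C_\theta|\le1/10$ and $|\dot C_\theta|=\pi/20$. Put
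$$t_0=1,\qquad t_j=\ln(20/\sigma_j)>1,\qquad q_j(t;\theta,s)=\big(20e^{-t},\,C_\theta(\min\{t,s\})\big).$$

Conditions (T1) and (T2) are immediate. The vector $\mu_j(\theta,s)$ is the direction from $o_j$ to $C_\theta(s)$. As $(\theta_i,s)$ varies, $C_\theta(s)$ sweeps sphere $i$ once and otherwise moves along fixed arcs. The degree in (T3) is therefore $\pm1$ for $i=j$ and zero for $i\ne j$. This is an $N$-test.

During the test $q^0\ge5$, so $x$ is outside $4\mathbb B$. By (6), a feedback that keeps $x_0$ in $\mathcal X+2\gamma\mathbb B$ has $E\le\frac14$ during the test. Its order is at least $N-5$ by Lemma 4. By Lemma 1.2, every augmented RCBF certifying $x_0$ has order at least $N-17$. This proves statement 2 for small $\gamma_0$. Statement 3 follows from Lemma 1.3. ∎

**Remark 1.** The lower bound persists for every compact constraint set between $\mathcal X$ and $\mathcal X+\gamma\mathbb B$, and so does the winning strategy. In particular, the constraint set can be a finite union of boxes.

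### B. Infinite Horizon

Theorem 2 uses more spheres as the clearance shrinks. To obtain infinitely many independent spheres at a fixed clearance, we place them in the universal cover of a compact set.

**Theorem 3 (No finite order suffices).** *Consider (5) with $n=15$ and $x_0=0$. There are a compact set $\mathcal X$ and $\gamma>0$ with the following properties.*

1. *A continuous strategy achieves $x(t)+\gamma\mathbb B\subset\mathcal X$ for all $t\ge0$ and all disturbances.*
2. *No feedback of finite order keeps $x_0$ in $\mathcal X+2\gamma\mathbb B$, and no augmented RCBF of any order certifies $x_0$.*

*Proof.* We construct one liftable task with $k=7$ that has an $N$-test for every $N$. Then $\mathcal X=\mathcal X_E$ and $\gamma=r/(16L)$ have the stated properties, by (6) and Lemmas 1, 3 and 4.

*Step 1: The task.* Let $P$ be the circle $\mathbb R/\mathbb Z$ with two 2-spheres attached by their south poles, one at $0$ and one at $\frac12$. Define two maps:

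- $\psi:P\to P$ doubles the circle and sends both spheres identically onto the sphere at $0$.
- $\nu:P\to S^2$ is the identity on the sphere at $\frac12$ and equals the south pole elsewhere.

Note that $\psi(0)=0$ and that $\nu\circ\psi$ is constant. Consider the mapping torus
$$M=P\times[0,1]\,\big/\,(\mathsf p,1)\sim(\psi(\mathsf p),0).$$
It is a finite three-dimensional CW complex. It embeds in $\mathbb R^7$ by the Menger–Nöbeling theorem, and there is a retraction $\varrho:V\to M$ from an open neighborhood [18, Appendix]. Translate and scale so that the point $(0,0)$ is the origin and $M\subset\frac18\mathbb B$.

On the open set $G=\varrho^{-1}(P\times(0,1))$, let $\nu^0$ be $\nu$ applied to the $P$-coordinate of $\varrho$. Choose a smooth $\nu^1:G\to S^2$ with $|\nu^1-\nu^0|<\frac12$. Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $G$ and equal to 1 on $P\times\{\frac12\}$. Set $m=\chi\nu^1$, extended by zero.

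Pick $\rho\le\frac18$ with $M+2\rho\mathbb B\subset V$, and set $\mathcal B=M+\rho\mathbb B$. Pick $r\le\rho/4$ so that $m$ is $(1/r)$-Lipschitz. Then $\mathcal O\subset V$ and $m(0)=0$.

*Step 2: Liftability.* The universal cover $\tilde P$ is a line with a sphere at each point of $\frac12\mathbb Z$. Each lift of $\psi$ embeds $\tilde P$ as the line together with the spheres at the integers. It has a continuous left inverse, obtained by collapsing the remaining spheres. The mapping cylinder of such a lift therefore retracts onto either end. The retraction onto its source end is the projection on $\tilde P\times[0,1)$ and the left inverse on the target end.

The map $\psi$ is injective on $\pi_1(P)=\mathbb Z$. Hence the universal cover $\tilde M$ consists of these mapping cylinders, joined along their ends in the pattern of a tree [21]. Fix one cylinder, indexed by $j$. Retract it onto its source end, and retract every other cylinder onto its end nearer to cylinder $j$. Composing along the tree gives a continuous map $\tilde M\to\tilde P$ that is the projection on the $j$th copy of $\tilde P\times(0,1)$.

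Pull $\tilde M$ back by $\varrho$ to a covering $\mathrm{pr}:\tilde V\to V$. The set $\mathrm{pr}^{-1}(G)$ splits into disjoint open sets $G'_j$, one for each cylinder. Composing the preceding map with $\tilde P\to P$ and $\nu$ gives a continuous map $\nu_j^0:\tilde V\to S^2$ that equals $\nu^0\circ\mathrm{pr}$ on $G_j'$.

It remains to smooth this map. Choose a smooth $\nu_j^1$ within $\frac12$ of $\nu_j^0$. Choose a smooth cutoff $\chi'$, compactly supported in $G$ and equal to 1 on the support of $\chi$. Let $\chi_j'$ equal $\chi'\circ\mathrm{pr}$ on $G_j'$ and zero elsewhere. The smooth map
$$\chi_j'\,(\nu^1\circ\mathrm{pr})+(1-\chi_j')\,\nu_j^1$$
is within $\frac12$ of $\nu_j^0$, so it never vanishes. Its normalization $\nu_j$ equals $(m/|m|)\circ\mathrm{pr}$ on $G_j=G_j'\cap\{m\circ\mathrm{pr}\ne0\}$. Restricting the covering to $\mathcal O$ proves liftability.

*Step 3: The tests.* For $\phi\in\mathbb T^1$, let $l_\phi:[0,1]\to P$ be the following loop. It runs along the circle from $0$ to $\frac12$, climbs the meridian of longitude $\phi$, descends the meridian of longitude zero, and returns to $0$. The map $(\phi,t)\mapsto\nu(l_\phi(t))$ has degree $\pm1$.

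Fix $N$. For $1\le j\le N$, define a path on $[j-1,N]$ by
$$C^j_\theta(t)=\psi^{\,i-j}\big(l_{\theta_i}(t-i+1)\big),\qquad t\in[i-1,i],\quad j\le i\le N .$$
It is continuous, begins and ends at $0$, and satisfies $C^1_\theta=\psi^{j-1}\circ C^j_\theta$ on its domain. For $s\in[0,1]$, put
$$t_s=j-1+s(N-j+1),\qquad \mathsf p=C^j_\theta(t_s).$$
The path $q_j(\cdot;\theta,s)$ has three parts.

1. Until time $t_0=N$, it follows $\big(C^1_\theta(\min\{t,t_s\}),0\big)$. It ends at $(\psi^{j-1}(\mathsf p),0)$.
2. It descends the segments $\{\psi^h(\mathsf p)\}\times[0,1]$ at unit rate, for $h=j-2,\dots,0$. It ends at $(\mathsf p,0)$. This part is empty if $j=1$.
3. It rises at unit rate to $(\mathsf p,\frac12)$.

For $s=1$, the first part is independent of $j$ and $\mathsf p=0$, which gives (T1). For $s=0$, again $\mathsf p=0$, and only $\theta_1,\dots,\theta_{j-1}$ occur. This gives (T2).

The unit vector $\mu_j=\nu^1(\mathsf p,\frac12)$ is within $\frac12$ of $\nu(\mathsf p)$, so the two maps have the same degrees. Because $\nu\circ\psi$ is constant, $\nu(\mathsf p)$ equals $\nu(l_{\theta_j}(t_s-j+1))$ for $t_s\le j$ and is constant afterwards. Its degree is $\pm1$ in $(\theta_j,s)$ and zero in $(\theta_i,s)$ for $i>j$. This gives (T3).

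Finally, replace the paths by their polygonal interpolants on one fine mesh containing $t_0,\dots,t_N$. By uniform continuity, the interpolants lie in $\mathcal B\subset\frac14\mathbb B$. Slow time by a common factor until all speeds are at most $\frac14$. These changes preserve (T1)–(T3) and ensure $|\dot q_j+q_j|\le\frac12$. We have obtained an $N$-test. ∎

**Remark 2.** Theorem 3 shows that reaching a terminal set in Theorem 1 cannot be replaced by remaining safe forever. The strategy in Lemma 3 succeeds because it carries one transported vector for each of the infinitely many cylinders of $\tilde M$.

## VI. Conclusion

Given a terminal set and a fixed horizon, augmented RCBFs certify every state from which a continuous strategy wins with clearance $\gamma$. In the worst case they need $\Theta(1/\gamma)$ references to do so, and RDSMs with locally Lipschitz prestabilizing controllers can miss such states altogether. Without a terminal set, every finite augmentation can fail, even for a stable linear plant with compact constraints and positive clearance.

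The lower bounds use purpose-built nonconvex constraints, and the dimensions 12 and 15 are not optimized. They do not apply to discontinuous or hybrid controllers. A design method that is complete for general constraints must therefore give up either continuity or finite order.
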